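# Lifted Implicit Learning via Averaging: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Juba, Nilsson and Shao (2026) propose answering queries in a first-order probabilistic logic by giving partial examples directly to a sum-of-squares program. Their main theorem says that the program accepts true knowledge bases and rejects those that testable knowledge would refute. We prove it by averaging a feasible solution over the examples that witness the testable knowledge, and then evaluating the refutation at this average under a random renaming. Hoeffding's inequality is the only outside result needed. The printed statement requires some repairs, which we justify by counterexamples. In particular, the open-universe transfer theorem behind the original proof is false. Our argument avoids it, and covers open-universe refutations of rank $k$ and norm $S$ using $O(k^2S)$ names.

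## 1 Introduction

Knowledge about a relational domain usually has two incomplete sources: general rules, and records with missing entries. Implicit learning uses both to answer a query without fitting a model. It aims to match a reasoner who has been told every constraint that the records can confirm.

Ge et al. (2026) give such a guarantee for bounded-degree sum-of-squares (SOS) reasoning in a first-order logic of expectation. It consists of soundness and completeness, their Theorems 4 and 5. Their completeness proof builds a new refutation from a given one. It restricts the refutation to each example, averages, exchanges expectation constraints for empirical bounds, rescales, removes unwitnessed terms and rescales again. It then invokes the lifting theorem of Ge, Juba and Nilsson (2025), which rests on semidefinite duality and a transfer from infinite to finite universes.

**Our Contribution** We work with a feasible solution instead. It contains one pseudo-expectation per example. Discard the examples that fail to witness the implicit knowledge, and average the rest. The average satisfies every logical constraint exactly and every expectation constraint approximately, so evaluating a refutation of small norm gives a contradiction. A random map of names brings the refutation into the finite grounding. No new certificate, partial evaluation, duality or lifting theorem is needed.

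The proof uses $O(S^2(d\log n+\log\frac1\delta))$ examples for $n$ ground atoms, where the original statement asks for $\Omega(S^2(n+d)^{n-1}\log\frac1\delta)$.

The original statement cannot be proved verbatim. We correct its confidence radius, link the global moments to the per-example programs, and give the per-example bounds to the solver. With the original $k$ generic names, we cover every refutation in the lifted system on those names. Refutations on arbitrarily many names require a larger grounding, and the same proof covers them. Section 4.1 shows what fails without each change.

### 1.1 Related Work

**Implicit Learning** The closest earlier work is Juba (2019), which proves the propositional analogue. The linked per-example programs and the form of the sample bound come from there. Our soundness argument is the usual one, as in Ge et al. (2026). Tolerating a fraction of unwitnessed examples goes back to Juba (2013). Belle and Juba (2019) and Ge and Juba (2026) treat first-order Boolean logics, without expectation constraints.

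**Symmetry and Domain Size** We use the standard pseudo-expectation view of SOS (Lasserre, 2001; Barak et al., 2012). Averaging over permutations is also standard (Gatermann and Parrilo, 2004) and appears in Ge et al. (2025). Using a random function and paying for its collisions is the idea behind the finite de Finetti theorem of Diaconis and Freedman (1980). Related arguments were applied to relational marginals by Kuželka et al. (2018) and to polynomial optimization by Levin and Chandrasekaran (2025).

## 2 Preliminaries

**Language:** There are finitely many real-valued relation symbols and countably many *names*. A finite set $\mathcal C$ of names are *constants*, and the others are *generic*. An *atom* is a relation symbol applied to names. A *world* assigns a real number to each atom. All polynomials have degree at most a fixed $d$.

**Constraints:** A *logical constraint* has the form $\forall\,\Xi\supset g\ge0$, and an *expectation constraint* has the form $\forall\,\Xi\supset e(b)\ge0$. Here $g$ and $b$ are polynomials in relation symbols applied to variables and constants. The *guard* $\Xi$ is a Boolean combination of equalities among variables and constants. An equation is written as two inequalities. The *rank* of a constraint is its number of variables.

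**Knowledge Base and Grounding:** A knowledge base $\Delta$ is a finite set of constraints of rank at most $k$, where $k\ge1$. It includes the query to be refuted. An *instance* of a constraint substitutes names for its variables so that the guard holds. A distribution $D$ on worlds *satisfies* $\Delta$ if all logical instances hold almost surely and all expectation instances hold in mean.

Fix a set $\Gamma$ consisting of $\mathcal C$ and $N$ generic names. Let $GND(\Delta,N)$ be the set of instances over $\Gamma$. Let $n$ be the number of atoms over $\Gamma$ and $V$ the set of monomials in them, so $|V|\le(n+1)^d$.

**Explicit Compactness:** As in Definition 2 of Ge et al. (2026), $\Delta$ contains unguarded logical constraints that bound each monomial above and below. Let $L_\mu\le U_\mu$ be the tightest such bounds on a ground monomial $\mu$, with $L_1=U_1=1$. The *naive norm* of $p=\sum_\mu c_\mu\mu$ is
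$$\|p\|=\sum_\mu|c_\mu|\,(U_\mu-L_\mu).$$
For linear functionals $F,F'$, the triangle inequality gives
$$|F[\mu]-F'[\mu]|\le\eta\,(U_\mu-L_\mu)\ \text{ for all }\mu\text{ in }p\quad\Longrightarrow\quad|F[p]-F'[p]|\le\eta\,\|p\|.\tag{1}$$

If $\phi$ is any map of names that fixes $\mathcal C$, let $p\phi$ be the result of applying it to the names in $p$. It takes instances of an unguarded constraint to instances of that constraint. Hence
$$[L_{\mu\phi},U_{\mu\phi}]\subseteq[L_\mu,U_\mu]\qquad\text{and}\qquad\|p\phi\|\le\|p\|.\tag{2}$$

### 2.1 Lifted Refutations and Pseudo-Expectations

**Definition 1 (Refutation).** A *degree-$d$ refutation* of a set of constraints is a polynomial identity with finitely many terms,
$$\sum_i\sigma_ig_i+\sum_jr_jb_j+z=-1.\tag{3}$$
Each $\sigma_i$ is a sum of squares, and each $g_i$ is $1$ or a logical instance. Each $r_j\ge0$ is a scalar, and each $b_j$ is an expectation instance. The polynomial $z$ is a linear combination of differences $\mu-\mu\theta$, where $\theta$ permutes the generic names.

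The *summands* $\sigma_ig_i$ and $r_jb_j$ have degree at most $d$. The *naive norm* of the refutation is the sum of their naive norms. The refutation *mentions* the names in its polynomials and in the substitutions that produce its instances.

The term $z$ accounts for the renaming equalities of the lifted system, and ordinary refutations have $z=0$. As in the original proof, norms are added summand by summand, since the collected expression is just $-1$.

**Definition 2 (Pseudo-expectation).** A *pseudo-expectation* is a linear functional $E$ on the span of $V$ with $E[1]=1$ that is nonnegative on squares. It *satisfies* $g\ge0$ if $E[\sigma g]\ge0$ for every sum of squares $\sigma$ with $\deg(\sigma g)\le d$. It satisfies $e(b)\ge0$ if $E[b]\ge0$.

These are the usual conditions of the SOS program: the moment and localizing matrices are positive semidefinite, and the expectation bounds hold. All of them are preserved by averaging.

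## 3 Learning from Partial Observations

A *partial example* $\rho$ is obtained by drawing a world from $D$ and hiding some atoms by an arbitrary masking process $\Theta$. We receive independent partial examples $\rho_1,\dots,\rho_m$ from the resulting distribution $\Theta(D)$.

From $\rho$ one computes bounds $L_\mu(\rho)$ and $U_\mu(\rho)$ for each $\mu\in V$. They must be *valid*: they hold in every world that agrees with $\rho$ and obeys the logical constraints of $\Delta$. Ge et al. (2026) use the tightest bounds that SOS provides, and Juba (2019) plugs the observed values into known ranges. Our proofs apply to any valid choice.

**Definition 3 (Witnessing).** For $p=\sum_\mu c_\mu\mu$, put
$$L_p(\rho)=\sum_{c_\mu>0}c_\mu L_\mu(\rho)+\sum_{c_\mu<0}c_\mu U_\mu(\rho).$$
The example $\rho$ *witnesses* $p\ge0$ if $L_p(\rho)\ge0$.

**Definition 4 (Testability).** A set $I_s$ of logical constraints is *$(1-\gamma)$-testable* if, with probability at least $1-\gamma$, a random partial example witnesses all of $GND(I_s,N)$.

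A set $I_m$ of expectation constraints is *$(1-\gamma)$-testable* if, with probability at least $1-\gamma$ over the sample, every instance $e(b)\ge0$ in $GND(I_m,N)$ has
$$\frac1m\sum_tL_b(\rho_t)\ge-\|b\|\sqrt{\frac{\ln(2/\gamma)}{2m}}.\tag{4}$$

Condition (4) is Definition 9 of Ge et al. (2026) with two misprints corrected. That definition has the negative number $\ln(\gamma/2)$ under the root, and its inequality for lower bounds is reversed.

**Hoeffding's Inequality** (Hoeffding, 1963). *If $\bar X$ is the mean of $m$ independent copies of $X\in[L,U]$, then $\Pr[\bar X-\mathbb EX>\varepsilon(U-L)]\le\exp(-2m\varepsilon^2)$ for every $\varepsilon>0$. The same holds for the lower tail.*

## 4 The Algorithm and Its Analysis

> **Algorithm 1.** Input: $\Delta$, $d$, $\delta$, examples $\rho_1,\dots,\rho_m$, and the number $N$ of generic names (originally $N=k$).
>
> 1. Compute $L_\mu(\rho_t)$ and $U_\mu(\rho_t)$ for all $t$ and all $\mu\in V$.
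> 2. Set $\varepsilon=\sqrt{\ln(4|V|/\delta)/(2m)}$.
> 3. Seek pseudo-expectations $e,E_1,\dots,E_m$ such that, writing $\bar E=\frac1m\sum_tE_t$:
>    - **(P1)** $e$ satisfies $GND(\Delta,N)$;
>    - **(P2)** each $E_t$ satisfies the logical constraints of $GND(\Delta,N)$ and the logical constraints $L_\mu(\rho_t)\le\mu\le U_\mu(\rho_t)$ for $\mu\in V$;
>    - **(P3)** $|e[\mu]-\bar E[\mu]|\le\varepsilon(U_\mu-L_\mu)$ for $\mu\in V$.
> 4. Return **True** if this semidefinite program is feasible, and **False** (refuted) otherwise.

Together, (P2) and (P3) imply the averaged moment bounds of the original algorithm, with the corrected radius.

**Theorem 1 (Soundness).** *Let $\delta\in(0,1)$ and $m\ge1$. If $D$ satisfies $\Delta$, then Algorithm 1 returns True with probability at least $1-\delta$.*

*Proof.* Let $e$ be expectation under $D$, and let $E_t$ be evaluation at the world from which $\rho_t$ was made. Then (P1) holds, and (P2) holds almost surely. By Hoeffding's inequality and a union bound, (P3) fails with probability at most $2|V|\exp(-2m\varepsilon^2)\le\delta$. ∎

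**Theorem 2 (Completeness).** *Let $\delta\in(0,1)$, $S\ge1$ and $m\ge32S^2\ln(4|V|/\delta)$. Let $I_s$ be a $(1-\frac1{2S})$-testable set of logical constraints, and $I_m$ a $(1-\frac\delta2)$-testable set of expectation constraints. Suppose that $\Delta\cup I_s\cup I_m$ has a degree-$d$ refutation of naive norm at most $S$, and that either*

- *(a) the refutation mentions at most $N$ generic names, or*
- *(b) its constraints have rank at most $k$, and $N\ge4k^2S$.*

*Then Algorithm 1 returns False with probability at least $1-\delta$.*

Case (a) with $N=k$ is the lifted system of Ge et al. (2026). Case (b) is the open universe, with no limit on the names mentioned.

*Proof.* The bound on $m$ gives $\varepsilon\le\frac1{8S}$. Let $\beta$ be the fraction of examples that fail to witness all of $GND(I_s,N)$. By Hoeffding's inequality, $\beta\le\frac1{2S}+\varepsilon<1$ except with probability $\delta/2$. Condition (4) with $\gamma=\delta/2$ also holds except with probability $\delta/2$. Assume both hold, and suppose for a contradiction that the program is feasible.

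**Averaging over examples.** If $\rho_t$ witnesses $g=\sum_\mu c_\mu\mu\ge0$, then $E_t$ satisfies $g\ge0$. This is because
$$g=L_g(\rho_t)+\sum_{c_\mu>0}c_\mu\bigl(\mu-L_\mu(\rho_t)\bigr)+\sum_{c_\mu<0}|c_\mu|\bigl(U_\mu(\rho_t)-\mu\bigr)\tag{5}$$
is a nonnegative combination of $1$ and constraints in (P2), none of degree above $\deg g$.

Let $F$ be the average of $E_t$ over the examples that witness all of $GND(I_s,N)$. Then $F$ satisfies every logical instance of $\Delta\cup I_s$ over $\Gamma$.

Every expectation instance $b$ of $\Delta\cup I_m$ over $\Gamma$ has $\bar E[b]\ge-\varepsilon\|b\|$. For $\Delta$, this follows from (P1), (P3) and (1). For $I_m$, it follows from $E_t[b]\ge L_b(\rho_t)$ and (4).

Since each $E_t[\mu]$ lies in $[L_\mu,U_\mu]$, any two values $E_t[b]$ differ by at most $\|b\|$, by (1). Discarding a fraction $\beta$ of them moves their mean by at most $\beta\|b\|$. Thus
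$$F[b]\ge-(\varepsilon+\beta)\|b\|.\tag{6}$$

**Averaging over names.** Let $\phi$ fix $\mathcal C$ and send the generic names mentioned in (3) to the generic names of $\Gamma$. Choose it as a uniformly random injection in case (a), and as a uniformly random function in case (b). In both cases $\mu\phi$ and $(\mu\theta)\phi$ have the same distribution, so $\mathbb E_\phi F[z\phi]=0$.

Fix a summand $p$. Call $\phi$ *good* if it is injective on the generic names substituted into the constraint of $p$. In case (a), every $\phi$ is good. In case (b), $\phi$ is bad with probability at most $\binom k2/N\le\frac1{8S}$.

A good $\phi$ preserves the guard and sends squares to squares, so $p\phi$ is a summand of the same kind over $\Gamma$. The first step and (2) then give $F[p\phi]\ge-(\varepsilon+\beta)\|p\|$.

For every $\phi$, (2) gives $F[\mu\phi]\in[L_\mu,U_\mu]$. So by (1), the value $F[p\phi]$ at a bad map is within $\|p\|$ of its value at a good one. Therefore
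$$\mathbb E_\phi F[p\phi]\ge-\Bigl(\varepsilon+\beta+\frac1{8S}\Bigr)\|p\|\ge-\frac7{8S}\|p\|.$$

Now apply $\phi$, then $F$, then $\mathbb E_\phi$ to (3). We obtain
$$-1=\sum_p\mathbb E_\phi F[p\phi]\ge-\frac7{8S}\sum_p\|p\|\ge-\frac78,\tag{7}$$
a contradiction. ∎

In case (a), the logical summands have $F[p\phi]\ge0$. It is then enough that $\sum_jr_j\|b_j\|\le S$, however large the SOS multipliers are.

Adding constraints to the program preserves Theorem 2. It also preserves Theorem 1 if the solution in that proof obeys them. One may therefore substitute the observed values into the $t$-th block, as Ge et al. (2026) do. If $D$ is invariant under renaming, one may also merge renaming-equivalent moments of $e$.

The slack in (7) also absorbs numerical error, which gives the running time.

**Theorem 3 (Polynomial Time).** *For fixed $d$ and $k$, the program has size polynomial in $m$, $|\Gamma|$ and the length of $\Delta$. Suppose that $\Delta$, $S$ and the bounds from step 1 are rational, and that $m$ is as in Theorem 2. Given $\ell$, one can answer in time polynomial in $\ell$ and the length of these data, so that Theorem 1 holds and Theorem 2 holds for rational refutations of at most $\ell$ bits, with their squares written out.*

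*Proof.* The number of instances is at most $|\Delta||\Gamma|^k$. So is $n$, since each atom has its own bounds. There are $m+1$ functionals, each with $|V|\le(n+1)^d$ coordinates, and each matrix has order at most $|V|$. This proves the size bound.

Replace $\varepsilon$ by $\frac1{8S}$, which affects neither proof. Keep exactly the normalizations, the expectation constraints, (P3), and both sets of bounds on the numbers $E_t[\mu]$. These define a rational polytope. Return False if it is empty.

Otherwise, maximize over the polytope the least eigenvalue of the moment and localizing matrices. This is a concave function, and the ellipsoid method estimates its maximum within $\tau$ in time polynomial in the data length and $\log(1/\tau)$ (Grötschel et al., 1988). Return True if and only if the estimate is at least $-\tau$. Every feasible program is accepted, so Theorem 1 holds.

If we accept, some point of the polytope has all eigenvalues at least $-2\tau$. Run the proof of Theorem 2 at this point. Only the inequalities $F[(q^2g)\phi]\ge0$ for good $\phi$ change. Let $|\cdot|_1$ denote the sum of absolute coefficients, which $\phi$ does not increase. Let $R$ bound the absolute values computed in step 1. By (5), each such inequality loses at most
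$$2\tau\,|q|_1^2\bigl(1+(1+R)|g|_1\bigr).$$
The total loss is at most $\tau(1+R)2^{O(\ell)}$. Choosing $\tau$ to make this less than $1/8$ preserves the contradiction in (7). ∎

### 4.1 Why the Printed Statement Needs Repair

These examples are not used in the proofs above. In Examples 1–3, $x$ and $y$ are ground atoms, and $\Delta$ confines every monomial to $[0,1]$.

**Example 1 (The radius).** The printed radius is of order $1/m$. With it, the true constraint $e(x)=\frac12$ on a fully observed fair coin is rejected with probability tending to $1$.

The radius $S\varepsilon$ also fails, because at $m=\Theta(S^2)$ it does not shrink as $S$ grows. For large $S$, the constraint $e(x)\ge2/S$ is then accepted when all examples show $x=0$. Yet $-x\ge0$ is always witnessed, and $\frac S2(-x)+\frac S2(x-\frac2S)=-1$ has norm $S$.

**Example 2 (Linking the examples).** Suppose that (P3) is replaced by averaged lower and upper bounds on each $e[\mu]$. Take $d=4$ and $h=(1-x)^2(x+y-1)$, and put $e(h)\le-\frac13$ in $\Delta$. Let $x=y=1$ always, with one of the two hidden uniformly at random.

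Then $x+y-1\ge0$ is always witnessed, and $3h+3(-h-\frac13)=-1$ is a refutation. However, the averaged intervals for nonconstant monomials tend to $[\frac12,1]$ or $[0,1]$. The distribution with $x=y\in\{0,1\}$ and mean $\frac23$ meets these bounds and satisfies $\Delta$, so the weakened program accepts.

**Example 3 (Keeping the computed bounds).** Suppose that the bounds in (P2) constrain only the numbers $E_t[\mu]$. Take $d=4$ and $h=(1-x)^2(x-\frac12)$. Let $\Delta$ contain $x^2=x$, $x^3\ge\frac12$ and $e(h)\le-\frac14$, and hide everything.

SOS computes $L_x(\rho)=\frac12$. So $x-\frac12\ge0$ is witnessed, and $4h+4(-h-\frac14)=-1$ is a refutation. But expectation over a fair bit solves the weakened program, because $x^3-\frac12$ admits only constant multipliers in degree $4$.

**Example 4 (The number of names).** Let $N\ge2$ be even and $d=k=2$. Let $\Delta$ confine every monomial in a unary relation $P$ to $[-1,1]$, and assert
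$$\forall\,u\ne v\supset e\bigl(P(u)P(v)\bigr)\le-1/N.$$
On $N$ names, a uniformly random $\pm1$ vector with sum zero satisfies $GND(\Delta,N)$ and all renaming equalities. So the algorithm accepts when everything is hidden. On $M=2N+1$ names, however,
$$\Bigl(\sum_iP(i)\Bigr)^2+\sum_i\bigl(1-P(i)^2\bigr)+\sum_{i\ne j}\Bigl(-\frac1N-P(i)P(j)\Bigr)=-M.$$
Dividing by $M$ gives a refutation of norm $8N+4$.

The linear growth of $N$ with $S$ in case (b) is therefore necessary for this program. Taking $N=2$ shows that $k$ names do not suffice for the open universe. This contradicts the transfer theorem of Ge et al. (2025, Theorem 4), restated as Theorem 1 of Ge et al. (2026).

## 5 Conclusion and Limitations

Completeness of lifted implicit learning follows from two averages. The average over witnessing examples makes the implicit logical constraints hold exactly. The average over names handles both the renaming equalities and the open universe.

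Our theorems concern the repaired algorithm, since the printed one does not have the claimed guarantees. The open-universe case needs the implicit knowledge to be testable on all of the $O(k^2S)$ names used. Theorems 1 and 2 allow the exact tightest SOS bounds in step 1, but we do not claim that those can be computed exactly in polynomial time. Theorem 3 is relative to the rational bounds supplied. It also counts the examples as part of the input, whereas the bound stated in Theorem 6 of Ge et al. (2026) omits them.
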